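# Hidden Factual Change Simulates All Definable Updates of Multi-Agent S5 Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forgetting, pooling of information and belief revision are usually treated outside product update. We show that factual change on hidden variables simulates them. Suppose that all relations are reflexive and that at least two agents have equivalence relations. Then every first-order definable update of finite models is performed, for any number of rounds, by one fixed transformer. It acts on a polynomially larger encoding that agrees with the model on the original vocabulary. One hidden variable suffices and S5 is preserved.

For updates that enlarge models by at most a constant factor we obtain exact characterizations. Event laws from the Logic of Communication and Change give the NL-computable updates, and event laws from the μ-calculus give the polynomial-time updates, with encoding and decoding in the same class. With finitely many hidden variables, boolean transformers generate every regular synchronous S5 system, even without perfect recall. All simulations follow the actual state. We prove that in general they cannot be correct at every state, and that they need not exist for KD45 beliefs.

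## 1 Introduction

Symbolic model checking for Dynamic Epistemic Logic (DEL) replaces Kripke models by knowledge or belief structures and action models by transformers [7]. Gattinger [18] added factual change and proved that the resulting transformers describe the same updates as action models with postconditions [3, 8].

This seems to fix the scope of the method, and it leaves out a lot. Product update only refines the relations it is given, and a fixed action splits each information set into boundedly many parts. Agents who forget, who revise their beliefs [6] or who tell each other all they know [1, 4, 13] have therefore been given other update mechanisms.

**Example 1.** Agent $a$ sees a coin $q$, agent $b$ sees a coin $r$, and $p$ says that the coins match. Compare this with a structure in which nobody sees anything:

$$(\{p,q,r\},\ \theta=p\leftrightarrow(q\leftrightarrow r),\ O_a=\{q\},\ O_b=\{r\}),\qquad(\{p\},\ \theta=\top,\ O_a=O_b=\varnothing).$$

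Their $p$-states satisfy the same formulas over $\{p\}$. Now the agents pool their information. They learn $p$ in the first structure and nothing in the second. Hence no action over $\{p\}$ describes pooling. A transformer that mentions $q$ and $r$ will do for one round, but in a long protocol the agents have ever more observations to pool. Can one fixed transformer serve in all rounds and on all models?

It can, if we use a freedom that the symbolic approach already has. A structure carries auxiliary variables, and it only needs to be equivalent to the intended model on the original vocabulary $V$. In [18] this freedom is used to make structures smaller. We use it to store a description of the whole model among states that all look like the actual world. A transformer discards the other states, updates the description, and produces the visible model anew from it.

We call such a simulation a *dilation*. Our results assume reflexive models and at least two agents with equivalence relations.

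- Updates definable in first-order logic, or in its extensions by transitive closure or fixed points, have dilations of polynomial size with one hidden variable (Theorem 1).
- For updates of linear growth, effective dilations characterize NL and P, depending on the language of event laws (Theorem 2).
- One boolean S5 action model generates any given regular synchronous S5 system, up to equivalence on $V$ at each actual history (Corollary 2).

Without reflexivity there is a quantifier-free update of KD45 models that has no dilation at all (Theorem 3).

Section 2 defines updates and dilations. Section 3 gives the encoding and Section 4 the transformers that act on it. The main theorems are in Section 5. Section 6 applies them to protocols, Section 7 shows their limits, and Section 8 discusses related work.

**Definition 1 (Languages and Notation).** Fix a finite vocabulary $V$, a finite set $I$ of agents, and a subset $I_0\subseteq I$ containing two distinct agents $a$ and $b$. In all models and actions the agents in $I_0$ have equivalence relations. The S5 case is $I_0=I$.

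We pair four logics for defining updates with four languages for pre- and postconditions.

| Logic | Matching language |
|---|---|
| quantifier-free first-order logic | boolean language $\mathcal L_B$ |
| first-order logic, FO | epistemic language $\mathcal L$ |
| FO with transitive closure, FO(TC) | epistemic PDL $\mathcal L_{PDL}$ |
| FO with least fixed points, FO(LFP) | modal μ-calculus $\mathcal L_\mu$ |

Epistemic PDL has the agents as atomic programs. It is the static language of the Logic of Communication and Change [8]. We use programs without $*$ as abbreviations in $\mathcal L$ and $\mathcal L_\mu$.

A *model* is a finite pointed Kripke model and $|M|$ is its number of worlds. We write $M\equiv_X M'$ if the actual worlds agree on $\mathcal L(X)$. For finite models this is bisimilarity over $X$, so it preserves all four languages. A *bounded morphism over $X$* is a function whose graph is a bisimulation over $X$.

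## 2 Actions, Transformers and Definable Updates

**Definition 2.** An *action* $\mathcal A$ over $X$ has a finite set of events, a relation on it for each agent, preconditions $\mathsf{pre}(e)$, and postconditions $\mathsf{post}_e(p)$ for $p\in X$. Some events, with pairwise inconsistent preconditions, are *designated*.

The worlds of $M\times\mathcal A$ are the pairs $(v,e)$ with $v\vDash\mathsf{pre}(e)$. Two pairs are related iff both components are, and $p$ holds at $(v,e)$ iff $v\vDash\mathsf{post}_e(p)$. The product is defined if some designated event $e$ is executable at the actual world $w$. Then $(w,e)$ is the new actual world.

Actions over $X$ respect $\equiv_X$. They can be turned into transformers in two steps. First split each event according to the truth values of its postconditions and add these values to its precondition [17]. The parts inherit the relations, so products do not change up to isomorphism. Then apply the translation $\mathsf{Trf}$ of [18], which gives an equivalent transformer whose event law is in the same language as the conditions. The correctness proof in [18] depends only on the sets of states defined by the conditions, so it covers all four languages.

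We can therefore work with actions. Variables that only serve to name states or events in a structure are never mentioned by later transformers, and we do not count them as hidden variables.

The following notion of definability is that of a transduction [14]. As in dynamic complexity [22] we allow auxiliary relations.

**Definition 3.** A *configuration* is a model over $V$ in which all relations $R_i$ are reflexive, expanded by further relations from a fixed finite signature. We view it as a first-order structure with unary predicates $p\in V$ and a constant $w$ for the actual world. An *update* is a partial map $T$ from configurations to configurations.

We say that $T$ is *definable* in a logic if there are a finite set $C$, an element $c_0\in C$, formulas $\delta_c(x)$ for $c\in C$, and formulas $Q_{c_1\dots c_k}(x_1,\dots,x_k)$ for each $k$-ary relation symbol $Q$ and $c_1,\dots,c_k\in C$, such that $T(M)$, whenever defined, is isomorphic to this structure:

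- the universe is $\{(d,c)\mid M\vDash\delta_c(d)\}$ and the actual world is $(w,c_0)$;
- $Q((d_1,c_1),\dots,(d_k,c_k))$ holds iff $M\vDash Q_{c_1\dots c_k}(d_1,\dots,d_k)$.

Pooling is quantifier-free. So are making a relation universal, exchanging the relations of two agents, and lexicographic upgrade of a plausibility preorder by a boolean formula. Upgrade by an epistemic formula is first-order, and $R_a:=(R_a\cup R_b)^*$ is definable in FO(TC). Definable updates need not respect bisimulation.

**Definition 4.** A *dilation* of updates $T_1,\dots,T_n$ consists of a finite set $H$ of *hidden variables*, a map $E$ from configurations to models over $V\cup H$, and actions $\mathcal A_1,\dots,\mathcal A_n$ over $V\cup H$, such that for all $M$ and $k$:

- **D1** $E(M)\equiv_V M$.
- **D2** If $T_k(M)$ is defined, then so is $E(M)\times\mathcal A_k$, and $E(M)\times\mathcal A_k\equiv_{V\cup H}E(T_k(M))$.

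Neither $H$ nor the actions depend on $M$. The encoding is applied only once, because induction gives

$$E(M)\times\mathcal A_{k_1}\times\dots\times\mathcal A_{k_m}\ \equiv_V\ T_{k_m}(\cdots T_{k_1}(M)\cdots)$$

whenever the right side is defined.

## 3 Structures with a Hidden Core

Fix a finite set $P$ of first-order variables that contains distinct variables $x_0$ and $x_i$ for $i\in I$. We choose its size later.

**Definition 5.** A *card* over a set $D$ is a function $P\to D$. A *deal* $s$ over $D$ consists of a *leader* $\ell\in I_0$ and a card $s_i$ for each $i\in I_0$, such that

$$s_i(x_i)=s_\ell(x_i)\quad\text{for all }i\in I_0.$$

We write $s_*$ for the leader's card. For $i\in I_0$ let $s\to_i t$ iff $s_i=t_i$. For $i\notin I_0$ let $s\to_i t$ iff $s_*(x_0)=t_*(x_i)$.

The definition uses only equalities between entries. This gives the link to product update:

> $(\dagger)$ A deal over $D\times K$ is the same as a deal over $D$ together with a deal over $K$ that has the same leader. The relation $\to_i$ holds between two such pairs iff it holds in both components.

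**Definition 6.** Let $M$ be a configuration with universe $D$. Define $r:D\times\{0,1\}\to D$ by $r(d,1)=d$ and $r(d,0)=w$. A deal $s$ over $D\times\{0,1\}$ *shows* the world $\gamma(s):=r(s_*(x_0))$. It is *sound* if

$$r(s_*(x_i))\ R_i\ \gamma(s)\quad\text{for all }i\in I.$$

The states of $E(M)$ are the sound deals, with the relations $\to_i$. A variable $p\in V$ holds at $s$ iff it holds at $\gamma(s)$.

The *core* consists of the deals in which every entry has flag $0$. They all show $w$, and they are sound because $wR_iw$. We identify them with the deals over $D$. The actual state is the core state with leader $a$ and all entries $w$.

The set $H$ consists of the following variables. They are false outside the core, and at a core state $s$:

- $\mathsf{lead}_j$ holds iff $j$ is the leader;
- $\mathsf{eq}_{j,x}$ holds iff $s_j(x)=s_a(x)$;
- $\mathsf{at}_{j,\alpha}$ holds iff $M\vDash\alpha[s_j]$.

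Here $j\in I_0$ and $x\in P$, and $\alpha$ ranges over the atomic formulas, including equalities, with terms in $P\cup\{w\}$. Let $\mathsf{core}:=\bigvee_j\mathsf{lead}_j$.

Cards play two roles. Outside the core, the entry $x_i$ is a decoy: it reveals the information set of agent $i$, but not which of its members is shown. In the core, cards are variable assignments and have no influence on what is shown. The next two lemmas make this precise.

**Lemma 1.** The map $\gamma$ is a bounded morphism over $V$. Hence $E(M)\equiv_V M$.

*Proof.* The valuation and the actual world are preserved by definition.

Suppose $s\to_i t$. If $i\in I_0$, then $s_*(x_i)=s_i(x_i)=t_i(x_i)=t_*(x_i)$. By soundness one world is $R_i$-related to both $\gamma(s)$ and $\gamma(t)$, so $\gamma(s)R_i\gamma(t)$. If $i\notin I_0$, then $\gamma(s)=r(t_*(x_i))$, and soundness of $t$ gives the same conclusion.

Conversely, suppose $\gamma(s)R_iv$. Put $z:=s_i(x_i)$ if $i\in I_0$, and $z:=s_*(x_0)$ otherwise. In both cases $r(z)R_iv$. Let $u$ be the card with $u(x_i)=z$ and all other entries $(v,1)$. Give $u$ to every agent in $I_0\setminus\{i\}$ and make one of them the leader. This is possible because $|I_0|\ge2$. If $i\in I_0$, let $i$ keep the card $s_i$. The result is a deal $t$. It is sound because $r(z)R_iv$ and all relations are reflexive. Moreover $s\to_it$ and $\gamma(t)=v$. ∎

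**Remark 1.** For a nonempty group $G\subsetneq I_0$ we can keep the cards of all members of $G$ and choose a leader outside $G$. Thus $\gamma$ is also a bounded morphism for $\bigcap_{i\in G}R_i$. The same holds for $G=I_0$ if this intersection is the identity in $M$. In these cases $E$ also preserves distributed knowledge.

The next lemma uses the familiar reading of quantifiers as modalities over assignments [21, 23].

**Lemma 2.** Let $\psi$ be a formula of one of the four logics, with free variables in $P$, and let $j\in I_0$. Suppose $P$ is large enough. Then there is a formula $\psi^j$ of the matching language over $H$ such that for all $M$ and all core states $s$,

$$E(M),s\vDash\psi^j\iff M\vDash\psi[s_j].$$

The required size of $P$ depends only on $\psi$ up to renaming of variables. For quantifier-free $\psi$ there is no requirement.

*Proof.* If $\psi$ is quantifier-free, replace each atom $\alpha$ by $\mathsf{at}_{j,\alpha}$.

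Otherwise, first remove first-order parameters from all least fixed points by adding them to the tuple of recursion variables. Rename the bound variables so that they are distinct members of $P$ and differ from the free ones. Reserve further variables $\bar z$ in $P$, as many as the largest arity of a fixed point. This is all we require of $P$.

Let $\mathsf{same}_j:=\mathsf{core}\land\bigwedge_{y\in P}\mathsf{eq}_{j,y}$ and consider the program

$$\rho_x\ :=\ a\ ;\ ?\Big(\mathsf{core}\land\bigwedge_{y\ne x}\mathsf{eq}_{b,y}\Big)\ ;\ b\ ;\ ?\mathsf{same}_b .$$

From a core state $s$ it leads only to core states $t$ in which $t_a$ agrees with $s_a$ outside $x$.

Every value of $t_a(x)$ can be reached. Let $u=s_a$ and let $u'$ agree with $u$ outside $x$. For the intermediate state we need a deal in which $a$ holds $u$ and $b$ holds $u'$. If $x\neq x_b$, let $a$ lead and give $u$ to the remaining agents. If $x=x_b$, let $b$ lead and give them $u'$. In the final state everyone holds $u'$.

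So $\rho_x$ assigns an arbitrary value to $x$ on the card of $a$. For a term $t$ other than $x$, let $x:=t$ abbreviate $\rho_x;?\mathsf{at}_{a,x=t}$. For tuples, execute these programs one component at a time.

We define $\psi^a$ by induction. Atoms are treated as above, boolean connectives are kept, and

$$(\exists x\,\chi)^a:=\langle\rho_x\rangle\chi^a,$$

$$\big([\mathrm{TC}_{\bar x,\bar y}\,\chi](\bar t,\bar t')\big)^a:=\big\langle\,\bar x:=\bar t\ ;\ (\rho_{\bar y}\,;\,?\chi^a\,;\,\bar x:=\bar y)^*\,\big\rangle\,(\bar x=\bar t')^a .$$

Here TC is the reflexive transitive closure. Both clauses are correct by the description of $\rho_x$. The second program changes only $\bar x$ and $\bar y$, so it leaves $\bar t$, $\bar t'$ and the parameters of $\chi$ untouched.

For a relation variable $Z$ with recursion variables $\bar x$ we use a propositional variable $Z$ and put

$$Z(\bar t)^a:=\langle\bar z:=\bar t\,;\,\bar x:=\bar z\rangle Z,\qquad\big([\mathrm{LFP}_{Z,\bar x}\,\chi](\bar t)\big)^a:=\langle\bar z:=\bar t\,;\,\bar x:=\bar z\rangle\,\mu Z.(\mathsf{core}\land\chi^a).$$

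Positive occurrences stay positive. In the induction hypothesis, a relation $Z$ corresponds to the set of core states $s$ with $s_a(\bar x)\in Z$. Since $\chi$ has no first-order parameters, the operators defined by $\chi$ and by $\mathsf{core}\land\chi^a$ preserve this correspondence. Hence all stages of the two fixed points correspond.

Finally, for $j\ne a$ let $\psi^j:=\Diamond_j(\mathsf{same}_j\land\psi^a)$. In any $j$-successor of $s$ that satisfies $\mathsf{same}_j$, agent $a$ holds $s_j$. One such successor is obtained by giving $s_j$ to everyone. ∎

## 4 Transformers with Hidden Factual Change

We now build the actions. By $(\dagger)$ it is natural to take deals as events.

**Lemma 3.** Let $T$ be definable in one of the four logics and let $P$ be large enough. Then there is an action $\mathcal A_T$ in the matching language, with one designated event, such that $E(M)\times\mathcal A_T$ is isomorphic to $E(T(M))$ whenever $T(M)$ is defined.

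*Proof.* We identify $T(M)$ with the structure in Definition 3 and call its universe $D'\subseteq D\times C$.

Let $\kappa$ be a card over $C$, extended by $\kappa(w):=c_0$. For atomic formulas define

$$Q(t_1,\dots,t_k)^\kappa:=Q_{\kappa(t_1)\dots\kappa(t_k)}(t_1,\dots,t_k).$$

Let $(t=t')^\kappa$ be $t=t'$ if $\kappa(t)=\kappa(t')$, and $\bot$ otherwise. If $u$ is a card over $D$ and the paired card $(u,\kappa)$ has all entries in $D'$, then

$$M\vDash\alpha^\kappa[u]\iff T(M)\vDash\alpha[(u,\kappa)].\tag{1}$$

Up to renaming of variables, the formulas $\alpha^\kappa$ and $\delta_c(x)$ come from a finite list that does not depend on $P$. We can therefore choose $P$ so large that Lemma 2 applies to all of them.

The events of $\mathcal A_T$ are the deals over $C\times\{0,1\}$, with the relations $\to_i$. Write an event as a pair $(c,f)$ of deals over $C$ and $\{0,1\}$ with common leader $\ell$. Put $[\alpha]_j:=(\alpha^{c_j})^j$. Let $x^f$ be the term $x$ if $f_*(x)=1$, and the term $w$ otherwise. Define

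$$\mathsf{pre}(c,f):=\mathsf{lead}_\ell\ \land\bigwedge_{j\in I_0,\ x\in P}\big(\delta_{c_j(x)}(x)\big)^j\ \land\ \bigwedge_{i\in I}\big[R_i(x_i^f,x_0^f)\big]_\ell .$$

Each $p\in V$ gets the postcondition $[p(x_0^f)]_\ell$. If some entry of $f$ is $1$, all hidden variables are set to $\bot$. If all entries of $f$ are $0$, then

- $\mathsf{lead}_j$ is unchanged;
- $\mathsf{eq}_{j,x}$ is unchanged if $c_j(x)=c_a(x)$, and is set to $\bot$ otherwise;
- $\mathsf{at}_{j,\alpha}$ is set to $[\alpha]_j$.

The designated event has leader $a$ and all entries $(c_0,0)$.

We claim that $(s,(c,f))\mapsto((s,c),f)$ is the required isomorphism.

*States.* The first conjunct of the precondition says that $s$ is a core state with the same leader as the event. Every deal over $D$ is a core state. By $(\dagger)$, the pairs satisfying this conjunct correspond bijectively to the deals over $D\times C\times\{0,1\}$. By Lemma 2, the second conjunct says that all entries of $(s,c)$ lie in $D'$. In that case the value of $x^f$ in $T(M)$ under the card $(s,c)_*$ is the result of applying $r$ to the leader's entry for $x$. By (1), the third conjunct then says that the deal is sound for $T(M)$.

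*Relations.* These agree by $(\dagger)$.

*Valuation.* By (1) and Lemma 2, each $p\in V$ receives its value at the world of $T(M)$ that is shown. The image is in the core iff all entries of $f$ are $0$. In that case the three clauses give the values required by Definition 6: the leader is the same, two pairs are equal iff both components are, and (1) covers the atoms.

*Actual state.* The designated event is executable at the actual state, because $(w,c_0)\in D'$ and $T(M)$ is reflexive. The image is the core state with leader $a$ and all entries $(w,c_0)$. ∎

Next we pack all hidden variables into one. Their joint value is split into two additive shares, as in a one-time pad, and $a$ and $b$ get one share each. A chain as in the consecutive numbers puzzle makes the shares definable.

**Lemma 4.** Let $H$ be finite and $h$ a fresh variable. Every model $S$ and every action $\mathcal A$ over $V\cup H$ have counterparts $S^\flat$ and $\mathcal A^\flat$ over $V\cup\{h\}$ such that $|S^\flat|=O(|S|)$ and

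$$S^\flat\equiv_V S,\qquad S^\flat\times\mathcal A^\flat\equiv_{V\cup\{h\}}(S\times\mathcal A)^\flat$$

whenever $S\times\mathcal A$ is defined. If $\mathcal A$ is in $\mathcal L$, $\mathcal L_{PDL}$ or $\mathcal L_\mu$, then so is $\mathcal A^\flat$.

*Proof.* Number the subsets of $H$ by the residues modulo $L:=2^{|H|}$, and let $\lambda(s)$ be the number of the set of hidden variables true at $s$. The states of $S^\flat$ are

- $(s,m,n,0)$ with $0\le m\le L$, $\ 1\le n\le L$ and $n\in\{m,m+1\}$;
- $(s,m,n,1)$ with $1\le m,n\le L$ and $m+n\equiv\lambda(s)\pmod L$.

The last component is the value of $h$, and $V$ is evaluated at $s$. Two states are related for $i$ iff their first components are, they agree on $m$ in case $i=a$, and they agree on $n$ in case $i=b$. The actual state is the $h$-state with $m=L$ over the actual state of $S$.

Over every $s$ all values of $m$ and all values of $n$ occur. Hence the projection to $S$ is a bounded morphism over $V$, and $S^\flat\equiv_VS$. Among the $h$-states over $s$ all values $1,\dots,L$ occur for both $m$ and $n$. Hence the projection restricted to the $h$-states is a bounded morphism too.

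For $1\le k\le L$ define

$$\sigma_0:=\Box_a\neg h,\qquad\tau_k:=\Diamond_b(\neg h\land\sigma_{k-1}),\qquad\sigma_k:=\Diamond_a(\neg h\land\tau_k).$$

The formula $\sigma_0$ holds iff $m=0$. The least $m$ at a $b$-neighbour without $h$ is $n-1$, and the least $n$ at an $a$-neighbour without $h$ is $\max(m,1)$. By induction, $\tau_k$ holds iff $n\le k$ and $\sigma_k$ holds iff $m\le k$. So for each $q\in H$ there is a formula $\hat q\in\mathcal L(\{h\})$ that holds at $(s,m,n,1)$ iff $q$ holds at $s$.

Let $\varphi^\sharp$ be obtained from $\varphi$ by first relativizing every step of an agent to $h$ and then replacing each $q\in H$ by $\hat q$. By bisimulation invariance,

$$S^\flat,(s,m,n,1)\vDash\varphi^\sharp\iff S,s\vDash\varphi.\tag{2}$$

The events of $\mathcal A^\flat$ are the tuples $(e,m,n,0)$ with $m,n$ as in the first kind of state, and all $(e,m,n,1)$ with $1\le m,n\le L$. Relations are defined as for states. The precondition of $(e,m,n,z)$ is $h\land\mathsf{pre}(e)^\sharp$. If $z=1$, it also requires that the set of those $q\in H$ for which $\mathsf{post}_e(q)^\sharp$ holds has number $m+n$ modulo $L$. The event sets $p\in V$ to $\mathsf{post}_e(p)^\sharp$ and $h$ to $z$. We designate the events $(e,L,n,1)$ with $e$ designated.

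By (2), the map

$$\big((s,m,n,1),(e,m',n',z)\big)\mapsto\big((s,e),m',n',z\big)$$

goes from $S^\flat\times\mathcal A^\flat$ to $(S\times\mathcal A)^\flat$ and preserves the valuation, the relations and the actual state. For the back condition, let $((t,e'),m'',n'',z')$ be an $i$-successor of the image. Choose an $h$-state over $t$ that is an $i$-successor of $(s,m,n,1)$. By (2) the event $(e',m'',n'',z')$ is executable there, and this gives the required successor. ∎

## 5 Universality and Expressiveness

**Theorem 1.** Any finitely many updates of reflexive models that are definable in one of the four logics have a dilation in the matching language, with $|E(M)|$ polynomial in $|M|$. For FO, FO(TC) and FO(LFP) one hidden variable suffices. If $I_0=I$, all models and actions of the dilation are S5.

*Proof.* Choose $P$ large enough for all the updates. Lemma 1 gives D1 and Lemma 3 gives D2. The encoding has at most $|I_0|\cdot(2|M|)^{|P||I_0|}$ states. For one hidden variable use $E(M)^\flat$ and $\mathcal A_T^\flat$ from Lemma 4. In both constructions the agents in $I_0$ have equivalence relations. ∎

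For quantifier-free updates the smallest $P$ works, so over a given signature a single encoding serves all of them. For agents outside $I_0$, the relations of $E(M)$ need not be reflexive or transitive.

The encoding can be computed without listing states.

**Proposition 1.** Fix $P$ and suppose there are no auxiliary relations. Let $M$ be given by a belief structure with $n$ variables and an actual state, with $\theta$ and the $\Omega_i$ given as BDDs in an order that puts each variable next to its primed copy. Then structures for $E(M)$ and $E(M)^\flat$ with $O(n)$ variables can be computed, as BDDs, in polynomial time.

*Proof.* Use one block of $n$ variables for each of the constantly many entries of a deal. Add constantly many variables for the flags, the leader, $V$, $H$ and the data of Lemma 4. Interleave the blocks position by position.

The new laws are fixed boolean combinations of single variables, equalities between blocks, and copies of $\theta$ and $\Omega_i$ applied to blocks. Some blocks may be identified or replaced by the actual state. Each ingredient has a BDD of polynomial size that is computable in polynomial time, and a fixed number of boolean operations preserves this [12]. ∎

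Definability can now be replaced by computability. A *numbered model* is a reflexive model with worlds $1,\dots,N$. Equivalently, it is a configuration whose only auxiliary relation is a linear order. An update has *linear growth* if $|T(M)|\le k|M|$ for some constant $k$. Some bound of this kind is unavoidable, since a dilation with $k$ events makes $T^n(M)$ equivalent to a model with at most $k^n|E(M)|$ worlds.

A function is NL-computable if its output has polynomial length and the length and bits of the output can be decided in NL. For a class $\mathsf K\in\{\mathrm{NL},\mathrm P\}$, call a dilation *$\mathsf K$-effective* if $E$ is $\mathsf K$-computable and some $\mathsf K$-computable *decoder* returns $M$ on every model $S\equiv_{V\cup H}E(M)$.

We use the following classical results of Immerman, Szelepcsényi and Vardi; see [19]. On finite ordered structures, FO(TC) defines exactly the queries in NL and FO(LFP) exactly those in P. Moreover NL is closed under complement, and so NL-computable functions are closed under composition.

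**Theorem 2.** Let $T$ be a total update of numbered models with linear growth.

1. $T$ is NL-computable iff it has an NL-effective dilation in $\mathcal L_{PDL}$.
2. $T$ is computable in polynomial time iff it has a P-effective dilation in $\mathcal L_\mu$.

In both cases one hidden variable suffices.

*Proof.* Let $\mathsf K$ be the class in question.

For right-to-left, a fixed formula of the language can be evaluated in $\mathsf K$. Hence $S\mapsto S\times\mathcal A$ is $\mathsf K$-computable. By D2 we obtain $T(M)$ by encoding, taking this product and decoding.

For left-to-right, let $|T(M)|\le k|M|$ and $C:=\{c_0,1,\dots,k\}$. For $N=|M|$, represent world number $(c-1)N+d$ of $T(M)$ by $(d,c)$, except that the actual world is represented by $(w,c_0)$. The resulting queries $\delta_c$ and $Q_{\bar c}$, including those for the new order, are in $\mathsf K$. So $T$ is definable in FO(TC) or FO(LFP), respectively. Theorem 1 gives a dilation with encoding $E(M)^\flat$, which is computable in logarithmic space.

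It remains to give a decoder. Enlarging $P$ if necessary, Lemma 2 provides the programs

$$\mathsf{first}_x:=\rho_x\,;\,?(x\text{ is least})^a,\qquad\mathsf{next}_x:=\rho_z\,;\,?(z\text{ is the successor of }x)^a\,;\,x:=z,$$

and likewise for $y$, where $x,y,z$ are distinct. The number $N$ is the largest $d$ for which $\mathsf{first}_x;\mathsf{next}_x^{d-1}$ can be executed from the actual state of $E(M)$. An atom $\alpha(x,y)$ holds of the worlds $d,d'$ iff this state satisfies

$$\langle\mathsf{first}_x;\mathsf{next}_x^{d-1};\mathsf{first}_y;\mathsf{next}_y^{d'-1}\rangle\,\mathsf{at}_{a,\alpha}.$$

By (2), the $\sharp$-translations of these tests give the same answers in every $S\equiv_{V\cup\{h\}}E(M)^\flat$. We have $N\le|S|$, because states reached for different $d$ allow different numbers of further $\mathsf{next}_x$ steps. Each test can therefore be done in NL, by guessing a path and counting the repetitions. The atoms determine $M$, including its actual world. ∎

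If the encoding may be large and ineffective, then updates that keep the number of worlds need no further assumption.

**Corollary 1.** Let $T_1,\dots,T_n$ be arbitrary total updates of numbered models with $|T_k(M)|=|M|$. They have a dilation in $\mathcal L$ with one hidden variable whose actions depend only on $V$, $I$, $I_0$ and $n$.

*Proof.* Let $K(M)$ be the disjoint union of all numbered models of size $|M|$, with the actual world taken from the component $M$. Then $K(M)\equiv_VM$. Add auxiliary relations $N_k$ that link the actual world of each component $M'$ to that of $T_k(M')$.

Moving $w$ to its $N_k$-successor $w'$ turns $K(M)$ into $K(T_k(M))$. This update is first-order definable: up to isomorphism, it keeps $w$ and applies the transposition of $w$ and $w'$ to all relations. Its definition does not mention $T_k$. Apply Theorem 1 and use the encoding $E(K(M))^\flat$. ∎

## 6 Symbolic Pooling and Forgetting

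**Example 2.** We return to pooling, with $I=I_0=\{a,b\}$. Both relations are replaced by $R_a\cap R_b$. Here $C$ is a singleton and $P=\{x_0,x_a,x_b\}$, so the events are the 64 deals $f$ over $\{0,1\}$. An event with leader $\ell$ has the precondition

$$\mathsf{lead}_\ell\land\bigwedge_{i,k\in\{a,b\}}\mathsf{at}_{\ell,R_k(x_i^f,x_0^f)}$$

and sets $p:=\mathsf{at}_{\ell,p(x_0^f)}$. An event with a nonzero entry clears the hidden variables. The other two perform the assignments

$$\mathsf{at}_{j,R_i(t,t')}:=\mathsf{at}_{j,R_a(t,t')}\land\mathsf{at}_{j,R_b(t,t')}.$$

An intersection of relations has become a conjunction of facts. Similarly, letting $a$ forget everything becomes $\mathsf{at}_{j,R_a(t,t')}:=\top$. Both actions are boolean and work on the same encoding, so they can be applied in any order.

**Example 3.** A communication pattern [13] is a set of reflexive graphs on the agents. Its update has worlds $(v,G)$. Agent $i$ confuses $(v,G)$ and $(v',G')$ iff $i$ has the same senders in $G$ and $G'$ and each sender confuses $v$ and $v'$.

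This is quantifier-free. Hence fixed boolean S5 actions generate all rounds of the full-information protocol, for instance of iterated immediate snapshot. Suppose that any two worlds are distinguished by some agent, a property that these updates preserve. Then by Remark 1 the simulation is also correct for distributed knowledge.

More generally, let $I_0=I$. A *regular synchronous system* consists of a regular set $L\subseteq\Gamma^*$ of histories, a regular subset of $L$ for each $p\in V$, and an equivalence relation $\sim_i$ on $L$ for each agent. Each $\sim_i$ relates only words of equal length and is recognized by a finite automaton reading pairs of letters. We do not assume perfect recall. For $u\in L$, let $M_u$ be the model of all histories of length $|u|$, with actual world $u$.

**Corollary 2.** For every regular synchronous system with at least two agents there are a finite set $H$, an S5 model $S$, and one boolean S5 action model $\mathcal A$ over $V\cup H$ with distinguished events $e_c$ for $c\in\Gamma$, such that

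$$S\times(\mathcal A,e_{c_1})\times\dots\times(\mathcal A,e_{c_n})\equiv_VM_{c_1\dots c_n}\quad\text{for all }c_1\dots c_n\in L.$$

*Proof.* Take deterministic automata for the valuation and the relations. For $u\in\Gamma^n$ let $K_u$ have universe $\Gamma^n$, actual world $u$, the given valuation, and as $R_i$ the union of $\sim_i$ and the identity. For each state of each automaton add an auxiliary relation containing the words, or pairs of words, that lead to this state. If $u\in L$, then $K_u\equiv_VM_u$.

The transition tables give a quantifier-free definition of $K_u\mapsto K_{uc}$, with $C=\Gamma$ and $c_0=c$. Let $S:=E(K_\varepsilon)$ and let $\mathcal A$ be the disjoint union of the actions from Lemma 3, with their designated events as the $e_c$. The claim follows from Lemmas 1 and 3. ∎

Aucher, Maubert and Pinchinat [2, Proposition 1] showed that boolean actions generate regular structures. Corollary 2 is a converse for S5, up to $\equiv_V$ at each actual history.

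## 7 False Belief and Other Limits

Example 1 shows that we cannot do without hidden variables. We also need factual change on $V$: otherwise $\Box_ap$ stays true once it is true, which excludes forgetting.

A single S5 agent is not enough either. Consider ordered models with $N\ge2$ indistinguishable worlds, where world 1 is actual and $p$ fails only at world 2. Deleting the last world, unless it is actual, is a first-order update. It first makes $\Box_ap$ true after $N-1$ steps, so the encodings for different $N$ would have to be inequivalent over $V\cup H$. But over a finite vocabulary there are only finitely many one-agent S5 models up to equivalence.

Reflexivity is needed for a different reason. Cycles of false beliefs leave a trace that no choice of hidden variables can remove.

**Theorem 3.** There is a quantifier-free update $T$ of KD45 models with two agents, and a model $M$ over $\{p\}$, with the following property. Let $S_0$ be any model and $S_{n+1}=S_n\times\mathcal A_n$ for arbitrary actions $\mathcal A_n$ over any vocabulary containing $p$. If $S_n\equiv_{\{p\}}T^n(M)$ for all $n$, then

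$$\log_2|S_n|=\Omega(n^2/\log n).$$

In particular, $T$ has no dilation. This remains true when S5 agents are added.

*Proof.* Let $Z_k$ have as worlds the residues modulo $2k$. World $0$ is actual and is the only $p$-world. Agent $i$ has arrows from $2t$ and $2t+1$ to $2t+1$. Agent $j$ has arrows from $2t+1$ and $2t+2$ to $2t+2$. Both relations are idempotent functions and hence KD45. Any further agents get the identity relation.

Let $T(Z_k):=Z_{2k+1}$. To define this update, replace world $0$ by five consecutive copies, every other even world by three, and every odd world by one. The first copy of $0$ is the new actual world and the only $p$-world. Evenness is expressed by $R_j(x,x)$, and the cyclic successor by $x\ne y\land(R_i(x,y)\lor R_j(x,y))$. So the definition is quantifier-free. For $M:=Z_1$ we get $T^n(M)=Z_{k_n}$ with $k_n=2^{n+1}-1$.

Fix $n$. As $S_n\equiv_{\{p\}}Z_{k_n}$, there is an infinite path of $(i;j)$-steps from the actual state of $S_n$. Closing it at the first repetition, we may assume that it is eventually periodic with period $\lambda\le|S_n|$.

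For $m\le n$ the projection from $S_n$ to $S_m$ preserves the relations and the actual state. So $S_m$ also has such a path that is eventually periodic with period $\lambda$. Since $S_m\equiv_{\{p\}}Z_{k_m}$, the variable $p$ holds after $t$ steps of this path iff $k_m$ divides $t$. Hence $k_m$ divides $\lambda$ for all $m\le n$.

The numbers $2^q-1$ for primes $q\le n+1$ are among these divisors and are pairwise coprime. By Chebyshev's bounds,

$$\log_2|S_n|\ \ge\ \log_2\lambda\ \ge\sum_{q\le n+1\text{ prime}}(q-1)\ =\ \Omega(n^2/\log n).$$

A dilation would give $\log_2|S_n|=O(n)$. ∎

Finally, a dilation preserves all static formulas after every sequence of updates, but it follows only the actual state. In a formula like $\Box_a[T]\varphi$ we cannot simply replace $T$ by its action. This cannot be repaired by a better encoding.

**Proposition 2.** Consider three S5 agents $a,b,j$ and the update $T$ given by $R_a:=R_a\cap R_b$. For every S5 action $\mathcal A$ there is a model $M$ over $V=\{p\}$ such that no S5 model $S\equiv_VM$ has the following property: whenever $(S,s)\equiv_V(M,v)$, some event $e$ is executable at $s$ and satisfies $(S\times\mathcal A,(s,e))\equiv_V(T(M),v)$.

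*Proof.* Let $N$ exceed the number of events. Let $M$ have worlds $1,\dots,2N$, with $p$ true only at $1$. The relation $R_a$ is universal, $R_b$ links $2t-1$ with $2t$, and $R_j$ links $2t$ with $2t+1$. In both $M$ and $T(M)$ the worlds are distinguished by their distance to $p$ along $b$ and $j$.

Suppose $S$ has the property. For each $t\le N$, the actual $a$-class of $S$ contains a state $s_t$ equivalent to world $2t$. Two of these states, $s_t$ and $s_{t'}$, use the same event $e$. Then $(s_t,e)$ and $(s_{t'},e)$ are related for $a$. But in $T(M)$ no $a$-neighbour of $2t$ is equivalent to $2t'$. ∎

## 8 Related and Future Work

Transformers and action models define the same maps on models [18]. Our results show that, on reflexive models with two S5 agents, these maps simulate far more once the representation may be chosen.

The closest positive result we know is that of van Ditmarsch and Kooi [17]. With factual change, any finite S5 model can be turned into any other up to bisimulation. Their action contains a description of the target, whereas ours is the same for all models and all rounds. Fixed actions are also known to simulate Turing machines [11, 20]. There the model is a code for a tape and need not be equivalent to a prescribed epistemic situation after each step. Forgetting a single atom was modelled by unobserved assignments in [16]. In probability theory, Diaconis and Zabell [15] studied the analogous question of when a change of belief is conditioning on a larger space.

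Several results describe what product update and related mechanisms cannot do. The histories generated by product update satisfy perfect recall [9]. Castañeda, van Ditmarsch, Rosenblueth and Velázquez [13, Proposition 14] show that no action model without factual change is update equivalent to immediate snapshot. They recover iterated patterns on interpreted systems through a history-based semantics. Berwanger and Doyen [10, Lemma 3.2] show that regular indistinguishability relations are more general than finite-state observation functions, and the counting in Proposition 2 is close to their argument from bounded branching. None of this conflicts with our theorems. Example 3 and Corollary 2 show that these separations disappear when hidden factual change is allowed and only the epistemic theory over $V$ along the actual history is compared.

We do not claim faster model checking. That problem is PSPACE-complete for symbolic structures [5], and our encoding multiplies the number of variables by a constant that depends on the update. It would be interesting to know whether this constant can be bounded independently of the update, and how the encoding behaves in an implementation.

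Section 7 suggests two further questions. Which updates have a dilation that is correct at every state? And which updates of KD45 models have a dilation?
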